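\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\Act}{\mathbb U}
\newcommand{\Uadm}{\mathfrak U}
\newcommand{\Um}{\mathfrak U_{\mathsf m}}
\newcommand{\Usm}{\mathfrak U_{\mathsf{sm}}}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sL}{\mathcal L}
\newcommand{\sE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Lyap}{\mathcal V}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\D}{\mathrm d}

\begin{document}

\title[A short proof of robustness for controlled diffusions]
{A Short Proof of Robustness to Approximate Diffusion Models, with a
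Counterexample for Near-Monotone Ergodic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A control designed for an approximate model loses some performance on the true
system. Pradhan and Y\"uksel studied this loss for nondegenerate controlled
diffusions with locally Lipschitz coefficients and bounded running cost, by
passing to the limit in Hamilton--Jacobi--Bellman equations. We give a shorter
proof of their continuity and robustness theorems for the discounted, finite
horizon and exit time costs, and for the ergodic cost under a Lyapunov condition
common to all models. Like their proofs, ours needs the approximating
coefficients to be locally bounded and locally elliptic uniformly along the
sequence. The proof applies It\^o's formula to the solution of one linear
equation, and shows that the costs converge uniformly over feedback controls.
Their two remaining results, on the ergodic cost under near-monotonicity and
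tightness, are false as stated. We give a counterexample in the plane, and prove
both results under an additional stability hypothesis.
\end{abstract}

\maketitle

\section{Introduction}

The model from which a controller is computed seldom agrees with the system on
which it runs. One would like the resulting loss to be small when the modelling
error is small. In this article we consider this question for nondegenerate
controlled diffusions, under the four cost criteria treated by Pradhan and
Y\"uksel \cite{PY}. For the underlying control theory we refer to
\cite{ABG,Kry}.

To describe the problem, let $\cJ^U$ be the cost of a control $U$ in the true
model, and let $\cJ_n^U$ be its cost in the $n$th of a sequence of approximating
models. \emph{Continuity} means that $\inf_U\cJ_n^U\to\inf_U\cJ^U$.
\emph{Robustness} means that $\cJ^{v_n^*}\to\inf_U\cJ^U$, where $v_n^*$ is an
optimal feedback for the $n$th model. Robustness is the harder property, because
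$v_n^*$ is only measurable and changes with $n$. Precise formulations are given
in Section~\ref{S2}.

In discrete time, these questions were studied in \cite{KY,KRY}. Their relation
to distributionally robust optimization is examined in \cite{DOY}. For
diffusions, Reisinger and Zhang \cite{RZ} proved Lipschitz stability of the
optimal feedback in a regularized exit time problem with finitely many actions.
The general theorems are those of \cite{PY}. There, the solutions of the
approximating Hamilton--Jacobi--Bellman (HJB) equations are shown to have weak
limit points in a Sobolev space, and these are identified by a uniqueness
theorem. For robustness, a subsequence of the controls is then extracted in
Borkar's topology \cite{B89}, and two further limits are identified. The ergodic
case also needs two uniqueness theorems for Poisson equations. Pradhan and Rathia
\cite{PR} extended this approach to regime-switching diffusions. We know of no
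other proof of these theorems.

Our argument is assembled from older ideas. Evaluating the solution of one
Kolmogorov equation along another diffusion is the classical perturbation
formula; see \cite{SV}, and see \cite{HRW} for its use in bounding distances
between uncontrolled diffusions. Related density estimates are in \cite{KKM}.
Comparing two models for all policies at once is the idea of the simulation lemma
of Kearns and Singh \cite{KS}. Lemma~\ref{Lmain}(ii) is a version of the
Markovian projection of \cite{B86,Gy}, and our treatment of invariant measures
localizes Dobrushin's contraction argument \cite{Dob}.

\medskip
\noindent\textbf{Contributions and main results.}
Once a feedback $v$ is fixed, its cost on a bounded cylinder solves a linear
equation. The Sobolev norm of the solution has a bound that does not depend on
$v$. It\^o's formula and Krylov's estimate therefore give
\[
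 \sup_v|\cJ_n^v-\cJ^v|\longrightarrow0 ,
\]
and continuity and robustness follow from the triangle inequality. We take no
weak limits, put no topology on controls, and solve no ergodic Poisson equation.
HJB theory enters only through textbook facts about the ergodic value of a single
model.

All results assume (A1)--(A5) below. These are the hypotheses of \cite{PY}, with
a uniformity in $n$ that is used there made explicit (Remark~\ref{Runif}).
Theorem numbers from \cite{PY} refer to its arXiv version.
\begin{itemize}
\item \emph{Discounted cost.} Theorems~\ref{Tcont} and~\ref{Trob} contain
 \cite[Theorems~3.3 and~3.4]{PY}.
\item \emph{Ergodic cost, with a common Lyapunov function.} Theorem~\ref{Tlyap}
 contains \cite[Theorems~4.8 and~4.10]{PY}.
\item \emph{Ergodic cost, near-monotone case.} Here the stated results
 \cite[Theorems~4.3 and~4.5]{PY} cannot be proved, since
 Example~\ref{Ex} satisfies their hypotheses and violates their conclusions.
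 Theorem~\ref{Tnear} gives the part that survives, and recovers both conclusions
 under the extra hypothesis (S).
\item \emph{Finite horizon cost.} Theorem~\ref{Tfin} contains
 \cite[Theorems~5.1 and~5.2]{PY}. The terminal cost is bounded, and either it is
 continuous or the diffusion matrices are locally Lipschitz uniformly in $n$.
\item \emph{Cost up to an exit time from a smooth bounded domain.}
 Theorem~\ref{Texit} contains \cite[Theorems~6.1 and~6.2]{PY}.
\end{itemize}

Section~\ref{S2} sets up the problem. Section~\ref{S3} proves the comparison
lemma and treats the discounted cost. Sections~\ref{S4}, \ref{S5} and~\ref{S6}
apply the lemma to the other criteria. Section~\ref{S7} verifies the
counterexample and is independent of the proofs before it.

\section{Description of the problem}\label{S2}

The action space $\Act$ is a compact metric space. A function of
$\zeta\in\Act$ is evaluated at a probability measure on $\Act$ by integration.
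The true system is
\begin{equation}\label{Esde}
 \D X_t=b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t,\qquad X_0=x\in\Rd,
\end{equation}
with $W$ a $d$-dimensional Wiener process. A control $U$ is a measurable process
whose values are probability measures on $\Act$. It is \emph{admissible}, written
$U\in\Uadm$, if $W_t-W_s$ is independent of $(U_r,W_r)_{r\le s}$ for $s<t$. Put
$a=\frac12\sigma\sigma^{\mathsf T}$ and
$\sL_\zeta f=\operatorname{Tr}(a\nabla^2f)+b(\cdot,\zeta)\cdot\nabla f$. We assume:
\begin{itemize}
\item[(A1)] $b$ is continuous, and $b,\sigma$ are locally Lipschitz in $x$,
 uniformly in $\zeta$.
\item[(A2)] $\langle b(x,\zeta),x\rangle^++\|\sigma(x)\|^2\le C_0(1+|x|^2)$ for
 all $x,\zeta$, where $\|\sigma\|^2=\operatorname{Tr}\sigma\sigma^{\mathsf T}$.
\item[(A3)] $a$ is uniformly positive definite on every ball.
\end{itemize}
A \emph{Markov} control, $v\in\Um$, is a Borel feedback $U_t=v(t,X_t)$. It is
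\emph{stationary}, $v\in\Usm$, if it does not depend on $t$. Equation
\eqref{Esde} has a unique strong solution under admissible and under Markov
controls, and the solution is strong Markov for $v\in\Usm$; see
\cite[Section~2.2]{ABG} and \cite{GK}.

\subsection{Cost criteria}
The running cost satisfies the weaker of the two conditions allowed in \cite{PY}:
\begin{itemize}
\item[(A4)] $c\colon\Rd\times\Act\to\RR$ is continuous and $|c|\le M$, where
 $M\ge1$.
\end{itemize}
For $\alpha,T>0$ and a bounded Borel function $H$, the discounted, ergodic and
finite horizon costs are
\begin{gather*}
 \cJ_\alpha^U(x)=\Exp_x^U\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,\D t,\qquad
 \sE_x(U)=\limsup_{T\to\infty}\frac1T\,\Exp_x^U\int_0^Tc(X_t,U_t)\,\D t,\\
 \cJ_T^U(x)=\Exp_x^U\Bigl[\int_0^Tc(X_t,U_t)\,\D t+H(X_T)\Bigr].
\end{gather*}
The optimal values are $V_\alpha=\inf_{U}\cJ_\alpha^U$,
$\sE^*=\inf_x\inf_U\sE_x(U)$ and $\cJ_T^*=\inf_U\cJ_T^U$, with $U$ ranging over
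$\Uadm$. The exit time cost is defined in Section~\ref{S6}.

\subsection{Approximating controlled diffusions}
The $n$th model has coefficients $b_n,\sigma_n$ and running cost $c_n$. Its
objects carry an index $n$, as in $\sL^n_\zeta$, $\Exp_x^{n,U}$,
$\cJ_{\alpha,n}^U$ and $\sE^{n*}$. A Markov control is always fed the state of
the model in which it is used.
\begin{itemize}
\item[(A5)]
\begin{itemize}
\item[(i)] Each model satisfies (A1)--(A4), with the same $M$.
\item[(ii)] For almost every $x$ we have $\sigma_n(x)\to\sigma(x)$, and
 $b_n(x,\zeta_n)\to b(x,\zeta)$ and $c_n(x,\zeta_n)\to c(x,\zeta)$ whenever
 $\zeta_n\to\zeta$.
\item[(iii)] On every ball, $b_n$, $a_n$ and $a_n^{-1}$ are bounded uniformly in
 $n$ and $\zeta$.
\end{itemize}
\end{itemize}
Throughout, $p=2d+2$, and the modelling error is
\[
 e_n(x)=\|a_n(x)-a(x)\|+\max_{\zeta\in\Act}
 \bigl(|b_n-b|+|c_n-c|\bigr)(x,\zeta).
\]
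Since $\Act$ is compact, (ii) gives $e_n\to0$ almost everywhere. By bounded
convergence,
\begin{equation}\label{Een}
 \|e_n\|_{L^p(D)}\to0\qquad\text{for every bounded domain }D.
\end{equation}

\begin{remark}\label{Runif}
Assumption (A5) in \cite{PY} does not say whether the constants in (A1)--(A3) may
depend on $n$. If they do not, then (iii) follows. The proofs in \cite{PY} use
(iii) when they take the constant in the $W^{2,p}$ estimate to be independent of
$n$. We do not need the Lipschitz or growth constants to be uniform.

Condition (iii) cannot be dropped. Take $d=1$, no control, $\sigma_n=\sigma=1$,
$b=0$ and $c_n=c=|x|\wedge1$. Let $b_n(x)=-n^2\beta(nx)$, where
$\beta\in C_c^\infty$ and $\beta(y)=y$ on $[-1,1]$. Then $b_n\to0$ everywhere. By
It\^o's formula for $\exp(n^3x^2/2)$, the $n$th process started at $0$ leaves
$(-1/n,1/n)$ by time $T$ with probability at most $(1+n^3T/2)e^{-n/2}$. Hence
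$V_\alpha^n(0)\to0<V_\alpha(0)$.
\end{remark}

\subsection{Continuity and robustness problems}
For each criterion we ask whether the optimal values converge, and whether Markov
controls that are optimal for the approximating models are asymptotically optimal
for the true one. For the ergodic cost, the following example shows that both can
fail even if the $n$th model is exact on the ball of radius $n$.

\begin{example}\label{Ex}
Let $d=2$, $\Act=[0,1]$ and $q=1+|x|^2$. Define
\begin{gather*}
 b(x,\zeta)=-\frac{5x}{q}-50(x_1,0)+\frac{1000\,\zeta x_1}{\sqrt q}(-x_2,x_1),
 \qquad
 \sigma(x)=\sqrt2\,\operatorname{diag}\Bigl(\sqrt{1+50x_1^2},\,1\Bigr),\\
 c(x,\zeta)=\frac{|x|^2}{q}+\frac{1-\zeta}{20}.
\end{gather*}
Let $\sigma_n=\sigma$, $c_n=c$ and
$b_n(x,\zeta)=b\bigl(x,\zeta\vee\chi_n(x)\bigr)$, where
$\chi_n(x)=1\wedge(|x|-n)^+$. We show in Section~\ref{S7} that
$\sE^*\le7/20$, whereas $\sE^{n*}=2/5$ for every $n$.
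\end{example}

\subsection*{Notation}
$B_R$ is the open ball of radius $R$ about the origin. For a domain $D$ we put
$\tau(D)=\inf\{t\ge0:X_t\notin D\}$, and $\tau_R=\tau(B_R)$. The hitting time of
$\overline B_r$ is $\breve\tau_r$. The space $W^{1,2,p}$ consists of the functions
$u(t,x)$ with $u,\partial_tu,\nabla u,\nabla^2u\in L^p$. The letter $K$ denotes a
compact subset of $\Rd$. Constants $C$ may change from line to line. They never
depend on $n$, the control or the initial point.

\section{Analysis of Discounted Cost}\label{S3}

Fix a smooth bounded domain $D$, a time $T>0$, a continuous function
$\delta\ge0$ on $\overline D\times\Act$, and $g\in C^2(\overline D)$. Put
\[
 Q=(0,T)\times D,\qquad\theta=T\wedge\tau(D),\qquad
 \Lambda_t=\exp\Bigl(-\int_0^t\delta(X_s,U_s)\,\D s\Bigr).
\]
We use two classical results.
\begin{itemize}
\item[(P1)] \emph{Linear equations}
 \cite[Theorem~IV.9.1 and Lemma~II.3.3]{LSU}. Let $v\in\Um$, and let $f$ be a
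 bounded Borel function on $\overline D\times\Act$. There is
 $u\in W^{1,2,p}(Q)\cap C(\overline Q)$ with
 \begin{equation}\label{Elin}
  \partial_tu+\sL_vu-\delta(\cdot,v)u+f(\cdot,v)=0\ \text{ a.e.\ in }Q,\qquad
  u=g\ \text{ if $t=T$ or $x\in\partial D$},
 \end{equation}
 and $\|u\|_{W^{1,2,p}(Q)}+\sup_Q|\nabla u|\le C(\|f\|_\infty+\|g\|_{C^2})$.
 The lower order coefficients enter $C$ only through their bounds, so $C$ does
 not depend on $v$.
\item[(P2)] \emph{Krylov's estimate} \cite[Sections~2.2 and~2.10]{Kry}. In each
 model, for every $U\in\Uadm$, $x\in\overline D$ and Borel function $\varphi$,
 \[
  \Exp\int_0^\theta|\varphi(t,X_t)|\,\D t\le C\|\varphi\|_{L^{d+1}(Q)}.
 \]
 Here $C$ depends only on $D$, $T$ and the bounds for the drift, the diffusion
 matrix and its inverse on $D$. Moreover, It\^o's formula holds up to time
 $\theta$ for functions in $W^{1,2,p}(Q)\cap C(\overline Q)$.
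\end{itemize}
Define the \emph{truncated cost}
\[
 \Phi^U(x)=\Exp_x^U\Bigl[\int_0^\theta\Lambda_t\,c(X_t,U_t)\,\D t
 +\Lambda_\theta\,g(X_\theta)\Bigr],\qquad x\in\overline D,
\]
and define $\Phi_n^U$ in the same way in the $n$th model. The whole proof rests
on the following lemma.

\begin{lemma}\label{Lmain}
Suppose (A1)--(A5) hold.
\begin{itemize}
\item[(i)] $|\Phi_n^v(x)-\Phi^v(x)|\le C\|e_n\|_{L^p(D)}$ for all $v\in\Um$ and
 $x\in\overline D$.
\item[(ii)] In each model, given $x\in\overline D$ and $U\in\Uadm$, some
 $v\in\Um$ has the same truncated cost at $x$ as $U$.
\end{itemize}
Both statements remain true, with $C$ independent of $A$, if $c$ and $c_n$ are
replaced by the indicator of a Borel set $A\subset\Rd$.
\end{lemma}

\begin{proof}
Given $v\in\Um$, let $u$ solve \eqref{Elin} with $f=c$. Set
\[
 r_n(t,y,\zeta)=\partial_tu+\sL^n_\zeta u-\delta(y,\zeta)u+c_n(y,\zeta),
\]
and define $r$ likewise from $\sL_\zeta$ and $c$. Equation \eqref{Elin} says that
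$r(t,y,v(t,y))=0$ almost everywhere. Since $u(\theta,X_\theta)=g(X_\theta)$,
It\^o's formula for $\Lambda_tu(t,X_t)$ gives, for every $U\in\Uadm$,
\begin{equation}\label{Eid}
 \Phi_n^U(x)-u(0,x)=\Exp_x^{n,U}\int_0^\theta\Lambda_t\,r_n(t,X_t,U_t)\,\D t .
\end{equation}
The same identity holds without the index $n$. Taking $U=v$ in that version, and
using (P2) to discard null sets, we get $\Phi^v=u(0,\cdot)$.

(i) Take $U=v$ in \eqref{Eid}. Almost everywhere,
\[
 |r_n(\cdot,v)|=|r_n(\cdot,v)-r(\cdot,v)|\le e_n\bigl(\|\nabla^2u\|+|\nabla u|+1\bigr).
\]
Since $p=2(d+1)$, (P2), the Cauchy--Schwarz inequality and (P1) give
\[
 |\Phi_n^v(x)-\Phi^v(x)|\le C\|e_n\|_{L^p(D)}\bigl(1+\|u\|_{W^{1,2,p}(Q)}\bigr)
 \le C\|e_n\|_{L^p(D)}.
\]

(ii) Every model satisfies (A1)--(A4), so it is enough to treat the true one.
Define a finite measure $\pi$ on $Q\times\Act$ by
$\int\varphi\,\D\pi=\Exp_x^U\int_0^\theta\Lambda_t\varphi(t,X_t,U_t)\,\D t$.
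Disintegrate it as $\pi_0(\D t,\D y)\,v(t,y)(\D\zeta)$, and extend $v$ outside
$Q$ by a constant. Form $u$ and $r$ from this $v$. By (P2), $\pi_0$ is absolutely
continuous and $r$ is $\pi$-integrable. So \eqref{Eid} gives
\[
 \Phi^U(x)-\Phi^v(x)=\int r\,\D\pi=\int r\bigl(t,y,v(t,y)\bigr)\,\pi_0(\D t,\D y)=0 .
\]

We used only that $c$ and $c_n$ are Borel, are bounded by $M$, and differ by at
most $e_n$. This proves the last assertion.
\end{proof}

The lemma also controls the probability of leaving a large ball.

\begin{lemma}\label{Lloc}
Suppose (A1)--(A5) hold. Given $K$ and $T$, there is $C_{K,T}$ such that, whenever
$K\subset B_R$,
\[
 \sup_{U\in\Uadm,\,x\in K}\Prob_x^U(\tau_R\le T)\le\frac{C_{K,T}}{R^2},\qquad
 \limsup_{n\to\infty}\sup_{U\in\Uadm,\,x\in K}\Prob_x^{n,U}(\tau_R\le T)
 \le\frac{C_{K,T}}{R^2}.
\]
\end{lemma}

\begin{proof}
By (A2), $\sL_\zeta(1+|x|^2)\le2C_0(1+|x|^2)$. Gronwall's inequality gives
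$\Exp_x^U|X_{T\wedge\tau_R}|^2\le C_{K,T}$. Apply both parts of
Lemma~\ref{Lmain} with $D=B_R$, $\delta=0$, $g=|x|^2$ and $A=\emptyset$. This gives
$\Exp_x^{n,U}|X_{T\wedge\tau_R}|^2\le C_{K,T}+C\|e_n\|_{L^p(B_R)}$. Now use
\eqref{Een} and Chebyshev's inequality.
\end{proof}

We first prove continuity, together with convergence of the costs of all Markov
controls.

\begin{theorem}\label{Tcont}
Suppose (A1)--(A5) hold. Then, uniformly on compact sets,
\begin{equation}\label{Eunif}
 \sup_{v\in\Um}|\cJ_{\alpha,n}^v-\cJ_\alpha^v|\to0
 \qquad\text{and}\qquad V_\alpha^n\to V_\alpha .
\end{equation}
If $c$ and $c_n$ are replaced by $\Ind_A$, the first limit holds uniformly in the
Borel set $A$.
\end{theorem}

\begin{proof}
Fix $K$ and $\varepsilon>0$. Take $D=B_R$, $\delta=\alpha$ and $g=0$. In each
model the discounted and truncated costs differ by at most
$\frac M\alpha\bigl(e^{-\alpha T}+\Prob(\tau_R\le T)\bigr)$. Choose $T$ large, and
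then $R$ large by Lemma~\ref{Lloc}. Dropping the index $\alpha$, we obtain for
all large $n$
\begin{equation}\label{Etrunc}
 \sup_{U\in\Uadm,\,x\in K}|\cJ^U(x)-\Phi^U(x)|\le\varepsilon,\qquad
 \sup_{U\in\Uadm,\,x\in K}|\cJ_n^U(x)-\Phi_n^U(x)|\le\varepsilon .
\end{equation}
By Lemma~\ref{Lmain}(ii), the infima of the truncated costs over $\Uadm$ equal
their infima over $\Um$. Hence, by Lemma~\ref{Lmain}(i), both
$\sup_{v\in\Um}|\cJ_n^v-\cJ^v|$ and $|\inf_U\cJ_n^U-\inf_U\cJ^U|$ are at most
$2\varepsilon+C\|e_n\|_{L^p(D)}$ on $K$. Let $n\to\infty$ and then
$\varepsilon\to0$. For the running cost $\Ind_A$, none of these choices depends
on $A$.
\end{proof}

Robustness is now immediate.

\begin{theorem}\label{Trob}
Suppose (A1)--(A5) hold, and let $v_n^*\in\Um$ be optimal for the $n$th model.
Then $\cJ_\alpha^{v_n^*}\to V_\alpha$ uniformly on compact sets.
\end{theorem}

\begin{proof}
Since $\cJ_{\alpha,n}^{v_n^*}=V_\alpha^n$, we have
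\[
 0\le\cJ_\alpha^{v_n^*}-V_\alpha
 \le\sup_{v\in\Um}|\cJ_\alpha^v-\cJ_{\alpha,n}^v|+|V_\alpha^n-V_\alpha|,
\]
and \eqref{Eunif} applies.
\end{proof}

\begin{remark}\label{Rtrunc}
The criterion entered the last two proofs only through \eqref{Etrunc}. Suppose
that, for another criterion and every $\varepsilon>0$, we can achieve
\eqref{Etrunc} by a choice of $D,T,\delta,g$ with $K\subset\overline D$. Then
\eqref{Eunif} and Theorem~\ref{Trob} hold on $K$ for that criterion.
\end{remark}

\section{Analysis of Ergodic Cost}\label{S4}

A control $v\in\Usm$ is \emph{stable} if it makes the process positive recurrent.
We recall the following from \cite[Section~2.6]{ABG}.
\begin{itemize}
\item[(P3)] A stable $v$ has a unique invariant probability measure $\eta_v$, which
 is equivalent to Lebesgue measure. For every $x$,
 \[
  \sE_x(v)=\rho(v):=\int c(y,v(y))\,\eta_v(\D y).
 \]
 If a $C^2$ function $\Lyap$ tends to $\infty$ at infinity and
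 $\sL_v\Lyap\le-1$ off a compact set, then $v$ is stable.
\end{itemize}
We write $\eta_v^n$ and $\rho_n(v)$ in the $n$th model. For $v\in\Usm$ put
\[
 G^vf(x)=\Exp_x^v\int_0^\infty e^{-t}f(X_t)\,\D t,
\]
and define $G_n^v$ likewise. These Markov kernels preserve $\eta_v$ and
$\eta_v^n$ respectively. Theorem~\ref{Tcont} says that they are close. To deduce
that their invariant measures are close, we need one mixing property of the true
model.

\begin{lemma}\label{Lmix}
Suppose (A1)--(A3) hold. For each $R>0$ there is $\kappa>0$ such that, for every
$v\in\Usm$ and every Borel set $A$, either $G^v\Ind_A\ge\kappa$ on $B_R$ or
$G^v\Ind_{A^c}\ge\kappa$ on $B_R$.
\end{lemma}

\begin{proof}
Let $w_A$ be the truncated cost of $v$ with running cost $\Ind_A$ and with $T=2$,
$\delta=1$, $g=0$, $D=B_{R_0}$. By the first bound in Lemma~\ref{Lloc}, we can fix
$R_0$ so that, for all $v$,
\[
 w_A(0)+w_{A^c}(0)=1-\Exp_0^ve^{-\theta}\ge\tfrac12 .
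\]
By symmetry assume $w_A(0)\ge\frac14$. The gradient bound in (P1) gives
$G^v\Ind_A\ge w_A\ge\frac18$ on $\overline B_r$, with $0<r<R$ independent of $v$
and $A$. By the strong Markov property,
$G^v\Ind_A(x)\ge\frac18\Exp_x^ve^{-\breve\tau_r}$ for all $x$.

To bound the right side we use Hopf's barrier
$\varphi(x)=e^{-\lambda|x|^2}-e^{-\lambda(R+1)^2}$. For $\lambda$ large, all
$\zeta$, and $r\le|x|\le R+1$,
\[
 \sL_\zeta\varphi=e^{-\lambda|x|^2}
 \bigl(4\lambda^2\,x\cdot ax-2\lambda\operatorname{Tr}a-2\lambda\,b\cdot x\bigr)
 \ge\varphi .
\]
So $e^{-t}\varphi(X_t)$ is a submartingale until $X$ leaves this annulus. Since
$\varphi\le1$ and $\varphi=0$ on the outer sphere,
$\Exp_x^ve^{-\breve\tau_r}\ge\varphi(x)$ on the annulus. Take
$\kappa=\frac18\bigl(e^{-\lambda R^2}-e^{-\lambda(R+1)^2}\bigr)$.
\end{proof}

\begin{theorem}\label{Tinv}
Suppose (A1)--(A5) hold. Let $v_n\in\Usm$ be stable for both the $n$th and the
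true model, and suppose that $\{\eta_{v_n}^n\}$ and $\{\eta_{v_n}\}$ are tight.
Then $\eta_{v_n}^n-\eta_{v_n}\to0$ in total variation, and
$\rho_n(v_n)-\rho(v_n)\to0$.
\end{theorem}

\begin{proof}
Write $\mu_n=\eta_{v_n}^n$ and $\eta_n=\eta_{v_n}$. Let
$\nu=\mu_n-\eta_n=\nu^+-\nu^-$ be the Jordan decomposition, with positive set
$A$. Put $m_n=\nu(A)$, which is the total mass of both $\nu^+$ and $\nu^-$. Let
$w=G^{v_n}\Ind_A$. By invariance, $\eta_n(A)=\int w\,\D\eta_n$ and
$\mu_n(A)=\int G_n^{v_n}\Ind_A\,\D\mu_n$. Therefore
\[
 \int(1-w)\,\D\nu^++\int w\,\D\nu^-=m_n-\int w\,\D\nu
 =\int\bigl(G_n^{v_n}\Ind_A-G^{v_n}\Ind_A\bigr)\,\D\mu_n=:\varepsilon_n .
\]
Theorem~\ref{Tcont} and tightness give $\varepsilon_n\to0$. Both terms on the left
are nonnegative, and $1-w=G^{v_n}\Ind_{A^c}$. By Lemma~\ref{Lmix}, one of
$\nu^+(B_R)$ and $\nu^-(B_R)$ is at most $\varepsilon_n/\kappa$. Since
$\nu^+\le\mu_n$ and $\nu^-\le\eta_n$,
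\[
 m_n\le\varepsilon_n/\kappa+\mu_n(B_R^c)+\eta_n(B_R^c).
\]
Letting $n\to\infty$ and then $R\to\infty$ shows that $m_n\to0$. Finally, by
invariance again and with $\alpha=1$,
\[
 \rho_n(v_n)-\rho(v_n)
 =\int\bigl(\cJ_{\alpha,n}^{v_n}-\cJ_\alpha^{v_n}\bigr)\,\D\mu_n
 +\int\cJ_\alpha^{v_n}\,\D\nu .
\]
The first term tends to zero by Theorem~\ref{Tcont} and tightness. The second is
at most $2Mm_n$ in absolute value.
\end{proof}

Facts (P4) and (P5) below are stated in \cite{ABG} for costs that are nonnegative
and locally Lipschitz in $x$. They extend to (A4) by adding a constant and
approximating $c$ uniformly.

\subsection{Analysis under a near-monotonicity assumption}
Assume
\begin{itemize}
\item[(A6)] $\liminf_{|x|\to\infty}\min_\zeta c(x,\zeta)>\sE^*$.
\end{itemize}
We use the vanishing discount theorem \cite[Theorems~3.6.6 and~3.6.10]{ABG}.
\begin{itemize}
\item[(P4)] Under (A1)--(A4) and (A6), $\alpha V_\alpha\to\sE^*$ locally uniformly
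 as $\alpha\downarrow0$.
\end{itemize}
The hypotheses of \cite{PY} restrict the behaviour of the controls $v_n^*$. They
do not ensure that a good control for the true model remains good in the
approximating models. We therefore add:
\begin{itemize}
\item[(S)] For each $\varepsilon>0$ there is a stable $v\in\Usm$ with
 $\rho(v)\le\sE^*+\varepsilon$ that is also stable in the $n$th model for all
 large $n$, with $\{\eta_v^n\}$ tight.
\end{itemize}

\begin{theorem}\label{Tnear}
Suppose (A1)--(A6) hold. Let $v_n^*\in\Usm$ be stable and optimal for the $n$th
model, and suppose that $\{\eta_{v_n^*}^n\}$ is tight.
\begin{itemize}
\item[(i)] We have $\liminf_n\sE^{n*}\ge\sE^*$. If (S) holds, then
 $\sE^{n*}\to\sE^*$.
\item[(ii)] Suppose also that the $v_n^*$ are stable for the true model and that
 $\{\eta_{v_n^*}\}$ is tight. Then $\sE_x(v_n^*)-\sE^{n*}\to0$ for every $x$. If
 (S) holds, then $\sE_x(v_n^*)\to\sE^*$.
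\end{itemize}
\end{theorem}

\begin{proof}
By invariance,
\[
 \sE^{n*}=\int\alpha\cJ_{\alpha,n}^{v_n^*}\,\D\eta_{v_n^*}^n
 \ge\int\alpha V_\alpha^n\,\D\eta_{v_n^*}^n .
\]
Theorem~\ref{Tcont} and tightness give
$\liminf_n\sE^{n*}\ge\inf_n\int\alpha V_\alpha\,\D\eta_{v_n^*}^n$. By (P4) and
tightness, the right side tends to $\sE^*$ as $\alpha\downarrow0$. For $v$ as in
(S), Theorem~\ref{Tinv} gives
$\sE^{n*}\le\rho_n(v)\to\rho(v)\le\sE^*+\varepsilon$. This proves (i). Part (ii)
follows from Theorem~\ref{Tinv} with $v_n=v_n^*$, together with (i).
\end{proof}

\subsection{Analysis under Lyapunov stability}
As in \cite{PY}, assume
\begin{itemize}
\item[(A7)] There are a constant $\widehat C_0$ and functions
 $\Lyap\in C^2(\Rd)$ and $h\in C(\Rd\times\Act)$ with compact sublevel sets, with
 $h$ locally Lipschitz in $x$ uniformly in $\zeta$, such that
 $\sL_\zeta\Lyap\le\widehat C_0-h$ and $\sL^n_\zeta\Lyap\le\widehat C_0-h$ for
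 all $n$.
\end{itemize}
The following is standard \cite[Lemma~3.3.4, Theorems~3.7.11 and~3.7.12]{ABG}.
\begin{itemize}
\item[(P5)] Under (A1)--(A4) and (A7), every $v\in\Usm$ is stable,
 $\int h(y,v(y))\,\eta_v(\D y)\le\widehat C_0$, and
 $\sE^*=\inf_{v\in\Usm}\rho(v)$. The same holds in each approximating model.
\end{itemize}

\begin{theorem}\label{Tlyap}
Suppose (A1)--(A5) and (A7) hold. Then
$\Delta_n:=\sup_{v\in\Usm}|\rho_n(v)-\rho(v)|\to0$ and $\sE^{n*}\to\sE^*$. If
$v_n^*\in\Usm$ is optimal for the $n$th model, then $\sE_x(v_n^*)\to\sE^*$ for
every $x$.
\end{theorem}

\begin{proof}
By (P5), the family of all $\eta_v$ and $\eta_v^n$ is tight. So
Theorem~\ref{Tinv} applies to every sequence in $\Usm$, which gives
$\Delta_n\to0$. Taking infima over $v$, we get $|\sE^{n*}-\sE^*|\le\Delta_n$.
Hence $0\le\rho(v_n^*)-\sE^*\le2\Delta_n$.
\end{proof}

\section{Finite Horizon Cost}\label{S5}

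In \cite{PY} the terminal cost is a bounded function in a weighted Sobolev space,
and the derivatives of the $a_n$ are bounded uniformly in $n$. Such a terminal
cost may be discontinuous. To cover it we use Nash's bound \cite{Nash},
\cite[Chapter~2]{Dav}.
\begin{itemize}
\item[(P6)] If $a$ is bounded and symmetric and $a\ge\lambda I$ on a ball, with
 $\lambda>0$, then the Dirichlet heat kernel of $\operatorname{div}(a\nabla)$ on
 that ball is at most $C(d,\lambda)\,t^{-d/2}$.
\end{itemize}

\begin{theorem}\label{Tfin}
Suppose (A1)--(A5) hold and $H$ is bounded and Borel. Suppose also that either
$H$ is continuous, or the $a_n$ are Lipschitz on each ball uniformly in $n$. Then,
uniformly on compact sets,
\[
 \sup_{v\in\Um}|\cJ_{T,n}^v-\cJ_T^v|\to0,\qquad
 \cJ_{T,n}^*\to\cJ_T^*,\qquad \cJ_T^{v_n^*}\to\cJ_T^*,
\]
where $v_n^*\in\Um$ is optimal for the $n$th model.
\end{theorem}

\begin{proof}
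By Remark~\ref{Rtrunc} it suffices to verify \eqref{Etrunc}. Take $D=B_R$ and
$\delta=0$, and let $g$ be a mollification of $H$. In each model the finite
horizon and truncated costs differ by at most
\[
 (MT+2\|H\|_\infty)\,\Prob(\tau_R\le T)+\Exp\bigl[|H-g|(X_T);\,\tau_R>T\bigr].
\]
Fix $R$ by Lemma~\ref{Lloc} so that the first term is at most $\varepsilon/2$ for
large $n$. If $H$ is continuous, choose $g$ with $|H-g|\le\varepsilon/2$ on $B_R$.

In the other case, $\sigma_n^{-1}(b_n-\operatorname{div}a_n)$ is bounded on
$B_R\times\Act$ uniformly in $n$. By Girsanov's theorem, there is an equivalent
measure $\widetilde\Prob$ under which $X$, up to time $\theta$, is the diffusion
generated by $\operatorname{div}(a_n\nabla)$, and
$\widetilde\Exp[(\D\Prob/\D\widetilde\Prob)^2]\le C$. The same holds in the true
model. The Cauchy--Schwarz inequality and (P6) bound the second term by
$C\|H-g\|_{L^2(B_R)}$, which is at most $\varepsilon/2$ for a fine enough
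mollification.
\end{proof}

\section{Control up to an Exit Time}\label{S6}

Let $O$ be a smooth bounded domain and put $\tau=\tau(O)$. Let $\delta\ge0$ be
continuous on $\overline O\times\Act$, and let $h\in C(\overline O)$. With
$\Lambda_t$ as in Section~\ref{S3}, define
\[
 \cJ_e^U(x)=\Exp_x^U\Bigl[\int_0^\tau\Lambda_t\,c(X_t,U_t)\,\D t
 +\Lambda_\tau\,h(X_\tau)\Bigr],\qquad \cJ_e^*=\inf_{U\in\Uadm}\cJ_e^U .
\]

\begin{theorem}\label{Texit}
Suppose (A1)--(A5) hold. Then, uniformly on $\overline O$,
\[
 \sup_{v\in\Um}|\cJ_{e,n}^v-\cJ_e^v|\to0,\qquad
 \cJ_{e,n}^*\to\cJ_e^*,\qquad \cJ_e^{v_n^*}\to\cJ_e^*,
\]
where $v_n^*\in\Um$ is optimal for the $n$th model.
\end{theorem}

\begin{proof}
We verify \eqref{Etrunc} with $D=O$ and $K=\overline O$. By (A5)(iii), we can
choose $\lambda$ and then $\gamma$ so large that $\psi=\gamma e^{\lambda x_1}$
satisfies $\sL_\zeta\psi\ge1$ and $\sL_\zeta^n\psi\ge1$ on $O$ for all $n,\zeta$.
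Let $N=\max_{\overline O}\psi$. Dynkin's formula from time $t\wedge\tau$ onwards
gives $\Exp(\tau-t)^+\le N\,\Prob(\tau>t)$ in every model and under every control.
Taking $t=0$ and then $t=T$, we get $\Prob(\tau>T)\le N/T$ and
$\Exp(\tau-T)^+\le N^2/T$. Thus the exit time and truncated costs differ by at
most
\[
 \|h-g\|_\infty+\frac{MN^2+N(\|h\|_\infty+\|g\|_\infty)}{T}.
\]
Choose $g\in C^2(\overline O)$ close to $h$, and then $T$ large.
\end{proof}

\section{Revisiting Example~\ref{Ex}}\label{S7}

The coefficients in Example~\ref{Ex} grow at most linearly, and $b_n=b$ on
$B_n\times\Act$. So (A1)--(A5) hold with constants independent of $n$, and $c$ is
smooth.

\begin{theorem}\label{Tex}
In Example~\ref{Ex}, the control $v_n^*\equiv1$ is the only optimal stationary
control of the $n$th model, up to null sets. It is stable, the measures
$\eta_{v_n^*}^n$ and $\eta_{v_n^*}$ all coincide, and for all $n$ and $x$,
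\[
 \sE^*\le\frac7{20}<\frac25=\sE^{n*}=\sE_x(v_n^*).
\]
\end{theorem}

\begin{proof}
Write $\sL_\zeta=\mathcal A+50\mathcal B+1000\,\zeta q^{-1/2}x_1\mathcal R$, where
\[
 \mathcal A=\Delta-5q^{-1}x\cdot\nabla,\qquad
 \mathcal B=x_1^2\partial_1^2-x_1\partial_1,\qquad
 \mathcal R=x_1\partial_2-x_2\partial_1 .
\]
On functions of $s=x_1^2$ and $x_2$ we have $\mathcal B=4s^2\partial_s^2$. Also,
$\mathcal R$ annihilates radial functions.

\emph{Step 1: a Lyapunov function.} Let $\Lyap=2q^2-q^{3/2}x_2\ge q^2$. Then
\begin{gather*}
 \mathcal A\Lyap=-8q+5q^{1/2}x_2+24-12q^{-1/2}x_2\le36-3q,\\
 \mathcal B\Lyap=4x_1^4\bigl(4-\tfrac34q^{-1/2}x_2\bigr)\le20\,qx_1^2,\qquad
 \mathcal R\Lyap=-q^{3/2}x_1 .
\end{gather*}
Hence $\sL_1\Lyap\le36-3q$, where $\sL_1$ is the generator for $\zeta=1$. Outside
$B_{n+1}$ we have $\sL_\zeta^n=\sL_1$, so $\sL_\zeta^n\Lyap\le C_n-3q$ everywhere
for some constant $C_n$. By (P3), every stationary control is stable in the $n$th
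model. By Dynkin's formula, $\frac1T\int_0^T\Exp_x^{n,U}|X_t|^2\,\D t$ is bounded
for $T\ge1$, for each $U\in\Uadm$. So $\Exp_x^{n,U}|X_T|^2$ is bounded along some
sequence $T_k\to\infty$.

\emph{Step 2: the approximating models.} For $\psi=|x|^2/10$ we have
$\mathcal B\psi=\mathcal R\psi=0$ and $\mathcal A\psi=\frac25-|x|^2/q$. Therefore
\begin{equation}\label{Ehjb}
 \sL_\zeta^n\psi+c(\cdot,\zeta)=\sL_\zeta\psi+c(\cdot,\zeta)
 =\frac25+\frac{1-\zeta}{20}.
\end{equation}
All moments of $X_t$ are finite, by linear growth. Writing
$\overline U_t=\int\zeta\,U_t(\D\zeta)$, Dynkin's formula gives
\[
 \frac1T\,\Exp_x^{n,U}\int_0^Tc(X_t,U_t)\,\D t
 =\frac25+\frac1{20T}\,\Exp_x^{n,U}\int_0^T(1-\overline U_t)\,\D t
 +\frac{\psi(x)-\Exp_x^{n,U}\psi(X_T)}{T}.
\]
Taking $T=T_k$ shows that $\sE_x^n(U)\ge\frac25$ for every $U$. For $U\equiv1$
equality holds, since $\psi\ge0$. By (P3), the inequality is strict for a
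stationary control that differs from $1$ on a set of positive measure. Under the
control $1$ all the models have the same dynamics, hence the same invariant
measure and the same cost.

\emph{Step 3: the true model.} Take $\zeta=0$ and put $y=x_1^2/(1+x_1^2)$. We have
\[
 \sL_0\,x_2^2=2-\frac{10x_2^2}{q},\qquad
 \sL_0\log(1+x_1^2)\le2-200y^2 .
\]
Since $x_1^2/q\le y\le5y^2+\frac1{20}$, we also have
$c(x,0)\le5y^2+x_2^2/q+\frac1{10}$. So the nonnegative function
$\psi_0=\frac1{10}x_2^2+\frac1{40}\log(1+x_1^2)$ satisfies
$\sL_0\psi_0+c(\cdot,0)\le\frac7{20}$. By Dynkin's formula, the constant control
$0$ has ergodic cost at most $\frac7{20}$.
\end{proof}

In the example $\min_\zeta c(x,\zeta)\to1$ as $|x|\to\infty$. This limit exceeds
$\sE^*$, $\sup_n\sE^{n*}$ and $\sup_n\sE_x(v_n^*)$, so all the near-monotonicity
conditions in \cite[Theorems~4.3 and~4.5]{PY} hold. The two families of invariant
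measures required to be tight there consist of a single measure. Nevertheless,
continuity and robustness both fail.

\begin{remark}
The proof of \cite[Theorem~4.3]{PY} relies on \cite[Theorem~1.1]{Ara}. That result
concerns solutions $(V,\varrho)$ of
$\min_\zeta[\sL_\zeta V+c(\cdot,\zeta)]=\varrho$ with $V$ bounded below and
$\varrho<\liminf_{|x|\to\infty}\min_\zeta c$. It asserts that $\varrho=\sE^*$
whenever $\varrho$ is the cost of a minimizing selector. By \eqref{Ehjb}, the pair
$(\psi,\frac25)$ is a counterexample to this as well. The proof in \cite{Ara}
applies Dini's theorem to a monotone family whose limit is not known to be
continuous. The design of our example was suggested by the nonoptimal solutions
of Bellman's equation that occur in infinite-state shortest path problems; see
\cite{Ber}.
\end{remark}

\section{Conclusion}

Under (A1)--(A5), one linear estimate compares the true and approximating models
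for all feedback controls at once. It gives continuity and robustness for the
discounted and exit time costs, for the finite horizon cost under the hypotheses
of Theorem~\ref{Tfin}, and for the ergodic cost under a common Lyapunov function.
For near-monotone costs, tightness along the approximating optimal controls gives
only lower semicontinuity of the value. The counterexample has unbounded
coefficients, and we do not know whether (S) can be omitted when the coefficients
are uniformly bounded and uniformly elliptic.

\end{document}
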